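# Spread Without Matching: Weight Noise Learns One-Step Boltzmann Policies by Regression Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generative policy has no tractable density, so its entropy is usually handled by score estimation or distribution matching. DriftSpread (Luo et al., 2026) takes the second route, and its convergence theorem assumes that every matching problem is solved exactly. We prove that matching can be replaced by adding Gaussian noise to the output weights of the actor. With $d$ action dimensions, a layer of effective width $m$, and exact regression, a single trained actor is within expected KL divergence $\widetilde O(d^2/m)$ of the ideal Langevin policy. The bound holds for every continuously differentiable critic. It has no factor for the number of training steps or the mixing time, and it is optimal up to logarithms for fixed features. With inexact regression, we prove a high-probability Hellinger bound whose only training term is the regression loss. This gives finite-time Boltzmann guarantees, including for critics that change online. Finally, we remove all fitting assumptions for smooth strongly concave critics. At any fixed condition number and relative Wasserstein accuracy, one single-sample gradient step per cycle learns the Boltzmann policy in time polynomial in $d$.

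## 1 Introduction

In maximum-entropy (MaxEnt) reinforcement learning (RL), each policy improvement step targets the Boltzmann distribution of a critic (Haarnoja et al., 2018). One-step generators are attractive actors for this task because they can represent several modes and need only one network evaluation. Their difficulty is entropy, which cannot be read off from the network.

Luo et al. (2026) split the update into two parts. *Drift* moves actions along the critic gradient and is learned by regression. *Spread* convolves the policy with noise. They observe that regression on noisy targets averages the noise away, and they therefore learn Spread by minimizing a maximum mean discrepancy (MMD). If both losses are zero in every cycle, the policy follows a Langevin chain and converges in an iterated limit.

That result assumes that a high-dimensional generative modeling problem is solved exactly at each state in each cycle. It leaves open whether an implicit actor can acquire the right entropy without solving such a problem.

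We show that it can. Noise is averaged away only when it is independent of the latent input. We instead use a random linear function of the actor's features, which can be written directly into the output weights. Each latent input then follows a Langevin chain, but all of these chains share the same weight noise. The difficulty is to show that *one realization* of this noise gives the correct distribution over latents, although the same features are reused for arbitrarily many steps.

Our contributions are as follows.

1. We prove that weight noise implements Spread with error $\widetilde O(d^2/m)$, and that this error does not accumulate over training. The result allows multimodal critics, learned features and inexact regression (Theorem 4.1). Finite-time Boltzmann guarantees follow (Corollary 4.2).
2. We prove that width of order $d^2$ is necessary for every fixed feature map, even for a Gaussian target (Theorem 4.4).
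3. We give a guarantee with no fitting assumption, for an actor of polynomial size trained with one sample and one gradient step per cycle (Theorem 4.5).

## 2 Related Work

**Langevin updates for implicit policies.** Zhu, Zhang, Gao and Li (2026) split a Wasserstein proximal update into a transport step and a heat step. They apply the heat step at sampling time, and we keep this output noise. Zhu, Gao and Li (2026) and Šiška and Zhang (2026) prove global convergence of Wasserstein policy dynamics in entropy-regularized control. These guarantees concern updates of the policy distribution. Our question is how a generator can carry out such updates.

**One-step amortized samplers.** Existing methods use Stein kernels (Feng et al., 2017), estimated scores (Cao et al., 2026), or a divergence between the generator and its refinement by a Markov chain (Li et al., 2017; Pauline et al., 2026). Pauline et al. prove convergence with infinitely many particles and exact steps in Wasserstein space. For diffusion models, Chen et al. (2023) bound the sampling error by regression losses. We adapt their Girsanov treatment of those losses. To our knowledge, no earlier result reduces Spread to an operation that needs neither samples nor optimization, at a width that is polynomial in $d$ and has no factor for the training length.

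**Weight noise and random projections.** Weight noise is a known exploration device (Plappert et al., 2018; Fortunato et al., 2018). Dwaracherla et al. (2020) perturb regression targets by random linear functions of a latent index to train hypermodels. Our noise has the same form. Galeati (2020) shows that transport noise with short spatial correlations produces a deterministic heat equation in a scaling limit.

The conditional law of one random projection is studied by Diaconis and Freedman (1984) and Reeves (2017). Reeves obtains a KL bound that is exponential in the output dimension, under weaker assumptions on the projected vector than ours. Klartag and Regev (2011) show that random subspaces estimate the measure of small subsets of a sphere, which is a related phenomenon. We treat arbitrarily many projections interleaved with nonlinear maps and adaptive errors. The proof uses the stochastic representation of entropy due to Föllmer (1985), in the form developed by Lehec (2013).

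## 3 Preliminaries

### 3.1 Boltzmann targets and the ideal chain

We fix a state and suppress it until Corollary 4.3. Actions lie in $\mathbb R^d$. A critic $Q$ and a temperature $\lambda>0$ define the target $\pi_Q^*\propto e^{Q/\lambda}$. The MaxEnt improvement objective at a policy $\pi$ falls short of its maximum by exactly $\lambda\,\mathrm{KL}(\pi\|\pi_Q^*)$.

For a step size $\eta>0$ and continuously differentiable critics $Q_0,Q_1,\dots$, write

$$\sigma^2=2\lambda\eta,\qquad T_k(a)=a+\eta\nabla Q_k(a).$$

The *ideal chain* is

$$A_{k+1}=T_k(A_k)+\sigma\xi_{k+1},\tag{1}$$

where the $\xi_k$ are independent standard Gaussian vectors and $A_0$ has the law of the initial policy. We denote the law of $A_k$ by $p_k$. DriftSpread with Gaussian noise produces $p_k$ when both of its losses vanish.

### 3.2 Distances

We use the Wasserstein distance $W_2$ and the Hellinger distance $H$, where $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. It satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and $H^2\le\mathrm{KL}/2$. We write $\mathrm{Var}(p)$ for the trace of the covariance of $p$. Latent inputs $z$ have law $\nu$, and $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm.

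## 4 Method

We first define the update, then bound its error. We next show that the required width is nearly optimal, and finally analyze training with a single gradient step.

### 4.1 Learning Spread through weight noise

Consider an actor whose output contains a linear term $V\phi(z)$, with weights $V\in\mathbb R^{d\times M}$. We say that the features $\phi$ have *effective width* $m$ if

$$|\phi(z)|=1,\qquad \int e^{m\langle u,\phi(z)\rangle^2/4}\,d\nu(z)\le2\quad\text{for every unit vector }u.\tag{2}$$

For example, let $z$ be uniform on $\{\pm1\}^m$ and let $\phi(z)=z/\sqrt m$. Then (2) holds because $\langle u,z\rangle$ is $1$-sub-Gaussian. A skip connection from the latent input therefore suffices. Normalized hidden features may also be used whenever they satisfy (2).

Let $g_k$ be the actor at the start of cycle $k$, and let $\phi_k$ be its features. A cycle has two steps.

**Spread.** Draw a matrix $G_k$ with independent standard Gaussian entries, and set $V\leftarrow V+\sigma G_k$. The actor becomes

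$$f_k(z)=g_k(z)+\sigma G_k\phi_k(z).$$

**Drift.** Regress on the fixed targets $T_k(f_k(z))$ by any procedure, obtaining $g_{k+1}$. Denote the residual and the population Drift loss by

$$e_{k+1}=g_{k+1}-T_k\circ f_k,\qquad \mathcal L_{k+1}=\tfrac12\|e_{k+1}\|_\nu^2.$$

The policy $\pi_k$ is the law of $g_k(z)+\sigma\xi$, with $z\sim\nu$ and $\xi\sim\mathcal N(0,I_d)$, **with the trained weights held fixed**. Sampling takes one forward pass. Since training is random, $\pi_k$ is a random distribution.

### 4.2 Theoretical analysis

Define

$$n=7+d\log\Big(e+\frac{\mathrm{Var}(p_K)}{d\sigma^2}\Big),\qquad \mathcal E=\frac1{2\lambda\eta}\sum_{k=1}^K\mathcal L_k .$$

**Theorem 4.1 (Weight noise implements Spread).** *Fix $K\ge1$, an initial actor $g_0$, and continuously differentiable critics $Q_0,\dots,Q_{K-1}$. Suppose that each $\phi_k$ has effective width $m$. The actors $g_k$ and features $\phi_k$ may depend arbitrarily on the training history before $G_k$ is drawn.*

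*(i) If every Drift loss is zero, then $\mathbb E\pi_K=p_K$ and*

$$\mathbb E\,\mathrm{KL}(\pi_K\|p_K)\le\frac{16n^2}{m}.$$

*(ii) In general, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$H^2(\pi_K,p_K)\le18\,\mathcal E+\frac{16n^2+54\log(1/\delta)}{m}.$$

The critics, the step size and the number of cycles enter the width term only inside the logarithm in $n$. In particular, if the ideal chain has bounded variance, one width works for every $K$, even when mixing takes exponentially long. Giving each cycle fresh latent coordinates would instead require width $dK$.

The proof is in Appendix A. Its idea is that an action carries about $n$ nats of information. Observing it can therefore raise the second moment of the features in any direction only from $1/m$ to about $n/m$. It also reveals only about $n$ nats about the noise path seen by its own latent input, however long that path is. We show that the information it reveals about the weights is at most the product of these two quantities.

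We next turn to the Boltzmann target. Say that a critic $Q\in C^2$ is *$(\alpha,L)$-regular* if $\|\nabla^2Q\|_{\rm op}\le L$ and $\pi_Q^*$ satisfies the log-Sobolev inequality

$$\mathrm{KL}(\mu\|\pi^*_Q)\le\frac{\lambda}{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\pi^*_Q}\Big|^2d\mu .$$

This inequality holds for $\alpha$-strongly concave critics. It is preserved under bounded perturbations with a smaller $\alpha$, so multimodal targets are allowed.

**Corollary 4.2 (Finite-time Boltzmann guarantee).** *Let $Q_0$ be $(\alpha,L)$-regular and let $\eta\le\alpha/(4L^2)$. Set*

$$\varepsilon_K=e^{-\alpha\eta K}\,\mathrm{KL}(\pi_0\|\pi^*_{Q_0})+\frac{8\eta dL^2}{\alpha},\qquad \bar n=7+d\log\Big(e+\frac3{\alpha\eta}\Big).$$

*(i) If the critic is fixed, the Drift losses are zero, and $\varepsilon_K\le1$, then*

$$\mathbb E\,\mathrm{KL}(\pi_K\|\pi_{Q_0}^*)\le\varepsilon_K+16\bar n^2/m.$$

*(ii) Let the later critics depend arbitrarily on the training history, and put $\Delta_k=\|(\nabla Q_k-\nabla Q_0)\circ f_k\|_\nu^2$. With probability at least $1-\delta$,*

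$$H^2(\pi_K,\pi^*_{Q_0})\le\varepsilon_K+72\,\mathcal E+\frac{18\eta}{\lambda}\sum_{k<K}\Delta_k+\frac{32\bar n^2+108\log(1/\delta)}{m}.$$

The initial actor is arbitrary, so any cycle of a long run can serve as cycle $0$. Part (ii) is thus a tracking bound over a window of online training. No mixing assumption is needed for Theorem 4.1, which can also be combined with any other guarantee for (1), including annealed ones.

In RL, the weight noise is shared across states and the replay distribution depends on it. The next result allows for this dependence.

**Corollary 4.3 (Replay states).** *Suppose that the assumptions of Theorem 4.1 hold at every state $s$, and fix a state distribution $\rho_0$. With probability at least $1-\delta$, simultaneously for all state distributions $\rho$,*

$$\mathbb E_{s\sim\rho}H^2(\pi_K,p_K)\le\mathbb E_{s\sim\rho}\Big[18\,\mathcal E+\frac{16n^2}m\Big]+\frac{108}m\Big(\mathrm{KL}(\rho\|\rho_0)+\log\frac2\delta\Big).$$

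### 4.3 How much width is necessary?

**Theorem 4.4 (Quadratic width is necessary).** *Let $Q(a)=-|a|^2/2$, $\eta\in(0,1)$ and $g_0=0$, and suppose that Drift is exact. For every fixed feature map $\phi$ into the unit sphere of $\mathbb R^M$,*

$$\liminf_{K\to\infty}\mathbb E\,\mathrm{KL}(\pi_K\|p_K)\ge\frac{(1-\eta)^4\,d(d+1)}{12\max(M,4d)}.$$

*The same bound holds with $\pi_Q^*$ in place of $p_K$.*

The skip connection has $m=M$. Hence Theorem 4.1(i) is sharp up to its squared logarithm for $m\ge4d$.

### 4.4 Training with one sample and one gradient step

It remains to show that Drift can be learned in a fixed model while noise keeps entering its weights. Let $z$ be uniform on $\{\pm1\}^m$ and let $\phi(z)=z/\sqrt m$. For $r\ge1$, let $\psi(z)$ list the $N\le(m+1)^r$ multilinear monomials of degree at most $r$. The actor is $\Theta\psi(z)$, initialized at $\Theta=0$.

Spread adds $\sigma G_k/\sqrt m$ to the linear coefficients. Drift draws one latent $z_k$ and takes one gradient step on its loss, with unit learning rate:

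$$\Theta\leftarrow\Theta+\eta\,\nabla Q(f_k(z_k))\,\psi(z_k)^\top.\tag{3}$$

**Theorem 4.5 (No fitting assumption).** *Let the critic be fixed, with $\nabla Q$ being $L$-Lipschitz and $\nabla Q(0)=0$. Let $\ell$ be a Lipschitz constant of $T(a)=a+\eta\nabla Q(a)$, and let $\bar\tau\ge\eta\sum_{j=0}^K\max(\ell^j,\ell^{2j})$. If $4\eta NrL^2\bar\tau\le1$, then $n\le7+d\log(e+\bar\tau/\eta)$ and*

$$\mathbb E\,W_2^2(\pi_K,p_K)\le\lambda d\bar\tau\Big(\frac{16(1+L\bar\tau)^2}{r}+\frac{128n^2}{dm}\Big).\tag{4}$$

*Suppose in addition that $Q$ is $C^2$ and $\alpha$-strongly concave, and let $\kappa=L/\alpha$. For every $\epsilon\in(0,1)$ there are $m$, $r$, $\eta$ and $K_0$, with $N,K_0\le C_{\kappa,\epsilon}\,d^{\,2\lceil\kappa^2/\epsilon^2\rceil}$, such that*

$$\sup_{K\ge K_0}\mathbb E\,W_2^2(\pi_K,\pi_Q^*)\le C\epsilon^2\,\frac{\lambda d}{\alpha},$$

*where $C$ is a universal constant.*

Inequality (4) does not require concavity. For $(K+1)\eta\le\tau$, one may always take $\bar\tau=\tau e^{2L\tau}$. At fixed $L$, $\tau$ and relative accuracy, update (3) therefore reproduces the ideal policy of a multimodal critic in polynomial time as well.

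## 5 Conclusion and Limitations

An implicit actor does not need to learn its entropy update by distribution matching. Gaussian noise on $\widetilde O(d^2)$ features performs that update over arbitrarily long training, and regression is the only learning problem left.

The results are theoretical, and we have not tested the method on control benchmarks. Our constants are large relative to common layer widths. For general networks, we bound the policy error by the Drift loss but do not prove that this loss becomes small. Theorem 4.5 avoids that assumption at the price of a weaker metric and an exponent that depends on the accuracy. Finally, we analyze policy improvement and tracking, not the convergence of critic learning.

## A Weight Noise Implements Spread

The proof of Theorem 4.1 has three parts. We first bound the entropy of a mixture of martingales, each of which sees the weight noise through one feature vector. We apply this bound to the likelihood of the final action. A change of measure then gives the high-probability statement.

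### A.1 Setting and two elementary facts

We condition on all randomness other than the weight noise, such as minibatch and environment seeds. Write $G_k=B_{k+1}-B_k$ for a standard Brownian motion $B$ in $\mathbb R^{d\times M}$, with filtration $(\mathcal F_t)$. Then $g_k$, $\phi_k$ and $e_k$ are $\mathcal F_k$-measurable. Put $\phi_t=\phi_k$ for $t\in[k,k+1)$. All processes are taken jointly measurable in their parameters, and filtrations satisfy the usual conditions.

The variational formula for relative entropy and (2) give, for every probability measure $\mu$ and unit vector $u$,

$$\int\langle u,\phi_t\rangle^2d\mu\le\frac4m\big(\mathrm{KL}(\mu\|\nu)+\log2\big).\tag{5}$$

Next, let $X$ be the density of a probability measure $\mathsf S$ with respect to another probability measure, on any $\sigma$-field. Then $\mathsf S(X<e^{-x})\le e^{-x}$, and hence

$$\|(\log X)_-\|_{L^2(\mathsf S)}\le\sqrt2.\tag{6}$$

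### A.2 An entropy inequality for mixtures

In this subsection and the next, $(\Omega,(\mathcal F_t),P)$ is any filtered probability space. It carries an $(\mathcal F_t)$-Brownian motion $W$ in $\mathbb R^{d\times M}$ and adapted features $\phi_t$ as above. The filtration need not be generated by $W$.

**Lemma A.1.** *Let $p$ be a probability measure on $\mathbb R^d$, and let $\mathsf R=\nu\otimes p\otimes P$, with coordinates $(z,a,\omega)$. For each $(z,a)$, let $(\Lambda_t(z,a))_{t\le K}$ be a positive continuous martingale satisfying*

$$d\Lambda_t=\Lambda_t\,\langle v_t(z,a),\,dW_t\,\phi_t(z)\rangle,\qquad\int\Lambda_0\,d\nu=1,\qquad\sup_z\mathbb E_P\Lambda_K^2<\infty .$$

*Let $\mathsf S=\Lambda_K\mathsf R$. Then the marginals on $(a,\omega)$ satisfy*

$$\mathrm{KL}(\mathsf S_{a,\omega}\|\mathsf R_{a,\omega})\le\frac{16}m\Big(3+\|(\log\Lambda_K)_+\|_{L^2(\mathsf S)}\Big)^2 .$$

*Proof.* Write $\|\cdot\|_2$ for the $L^2(\mathsf S)$ norm, and set $b=\|(\log\Lambda_K)_+\|_2+\sqrt2$. We may assume that $b$ is finite. Define

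$$Z_t=\int\Lambda_t\,d\nu,\qquad\mu_t=\frac{\Lambda_t}{Z_t}\,\nu,\qquad I_t=\mathrm{KL}(\mu_t\|\nu),\qquad\theta_t=\int v_t\phi_t^\top d\mu_t .$$

Under $\mathsf S$, the measure $\mu_t$ is the conditional law of $z$ given $(a,\mathcal F_t)$.

*Entropy as an energy.* The second-moment assumption justifies stochastic Fubini, which gives $dZ_t=Z_t\langle\theta_t,dW_t\rangle$ and $Z_0=1$. The density of $\mathsf S_{a,\omega}$ with respect to $\mathsf R_{a,\omega}$ is $Z_K$. By Girsanov's theorem, $\widehat W=W-\int\theta_t\,dt$ is a Brownian motion under $\mathsf S_{a,\omega}$, and

$$\log Z_K=\int_0^K\langle\theta_t,d\widehat W_t\rangle+\frac12\int_0^K\|\theta_t\|_F^2\,dt.$$

We show below that the last term has finite expectation. The stochastic integral then has mean zero, so

$$\mathrm{KL}(\mathsf S_{a,\omega}\|\mathsf R_{a,\omega})=\frac12\,\mathbb E_{\mathsf S}\int_0^K\|\theta_t\|_F^2\,dt.\tag{7}$$

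Apply Cauchy–Schwarz to each row of $\theta_t$, and then use (5):

$$\|\theta_t\|_F^2\le\sup_{|u|=1}\int\langle u,\phi_t\rangle^2d\mu_t\cdot\int|v_t|^2d\mu_t\le\frac4m(I_t+\log2)\,\mathbb E_{\mathsf S}\big[|v_t|^2\,\big|\,a,\mathcal F_t\big].\tag{8}$$

*Information about the latent.* We have

$$0\le I_K=\mathbb E_{\mathsf S}[\log\Lambda_K\mid a,\mathcal F_K]-\log Z_K,$$

so (6) gives $\|I_K\|_2\le b$. Since $\mu_t=\mathbb E_{\mathsf S}[\mu_K\mid a,\mathcal F_t]$, convexity of relative entropy gives

$$I_t\le\bar I_t:=\mathbb E_{\mathsf S}[I_K\mid a,\mathcal F_t].$$

Take a right-continuous version of $\bar I$ and put $I^*=\sup_t\bar I_t$. Doob's inequality gives $\|I^*\|_2\le2b$.

*Information about the noise path.* Let $\mathcal V_t=\int_0^t|v_{t'}|^2dt'$. We now work in the filtration that contains both $z$ and $a$ from time $0$. Since $|\phi_t|=1$, Girsanov's theorem gives

$$\log\Lambda_t=\log\Lambda_0+\mathcal M_t+\tfrac12\mathcal V_t,$$

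where $\mathcal M$ is an $\mathsf S$-local martingale with quadratic variation $\mathcal V$. Let $\tau$ be the first time that $\mathcal V$ reaches a given finite level, or $K$ if it never does.

The function $x\mapsto x(\log x)_+^2$ is convex and $\Lambda$ is an $\mathsf R$-martingale. Therefore $\|(\log\Lambda_\tau)_+\|_2\le\|(\log\Lambda_K)_+\|_2$. Also, $\|\mathcal M_\tau\|_2^2=\mathbb E_{\mathsf S}\mathcal V_\tau\le\|\mathcal V_\tau\|_2$. Applying (6) to $\Lambda_0$, we obtain

$$\tfrac12\|\mathcal V_\tau\|_2\le b+\|\mathcal V_\tau\|_2^{1/2}\le b+1+\tfrac14\|\mathcal V_\tau\|_2 .$$

Letting the level increase gives $\|\mathcal V_K\|_2\le4(b+1)$.

*Combining the bounds.* Since $I_t$ is $(a,\mathcal F_t)$-measurable, (8) and Cauchy–Schwarz give

$$\frac12\mathbb E_{\mathsf S}\int_0^K\|\theta_t\|_F^2dt\le\frac2m\mathbb E_{\mathsf S}\big[(I^*+\log2)\mathcal V_K\big]\le\frac{16(b+1)^2}m .$$

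This is finite, so (7) holds. The lemma follows because $1+\sqrt2\le3$. ∎

### A.3 Action updates with perturbed noise

Let $\beta_t(z)\in\mathbb R^d$ be progressively measurable, and let $\bar e(z)\in\mathbb R^d$ be $\mathcal F_K$-measurable. Starting from $\hat g_0=g_0$, define

$$\hat f_k=\hat g_k+\sigma\int_k^{k+1}\big(dW_t\,\phi_t+\beta_t\,dt\big),\qquad\hat g_{k+1}=T_k\circ\hat f_k .\tag{9}$$

Let $\hat\pi$ be the conditional law, given $\omega$, of $\hat g_K(z)+\bar e(z)+\sigma\xi$. Set

$$\mathcal A=\mathbb E_P\Big[\int_0^K\|\beta_t\|_\nu^2\,dt+\frac{\|\bar e\|_\nu^2}{\sigma^2}\Big].$$

**Proposition A.2.** *We have*

$$\mathbb E_PH^2(\hat\pi,p_K)\le\tfrac92\mathcal A+16n^2/m.$$

*If $\beta=0$ and $\bar e=0$, then $\mathbb E_P\hat\pi=p_K$ and $\mathbb E_P\mathrm{KL}(\hat\pi\|p_K)\le16n^2/m$.*

*Proof.* Assume first that $\int_0^K|\beta_t(z)|^2dt\le1$ for all $(z,\omega)$. We remove this assumption at the end.

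*Removing the perturbation for each latent.* Fix $z$. By Lévy's characterization, $w_t=\int_0^tdW_{t'}\,\phi_{t'}(z)$ is a Brownian motion in $\mathbb R^d$. Let

$$D_t(z)=\exp\Big(-\int_0^t\langle\beta,dw\rangle-\frac12\int_0^t|\beta|^2\Big).$$

Under $D_K(z)P$, the process $\tilde w=w+\int\beta\,dt$ is a Brownian motion. Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and define

$$\Lambda_K(z,a)=\frac{D_K(z)\,\gamma(a-\hat g_K(z))}{p_K(a)},\qquad\mathsf R=\nu\otimes p_K\otimes P,\qquad\mathsf S=\Lambda_K\mathsf R .$$

Under $\mathsf S$, the sequence $\hat f_0(z),\dots,\hat f_{K-1}(z),a$ is exactly the ideal chain (1). In particular, $a$ has law $p_K$.

*The likelihood sees only one feature vector.* For $k<K$, let $q_k(x,a)$ be the density of $A_K$ at $a$, given $A_k=x$. It is positive, continuous in $x$, and at most $\gamma(0)$. For $t\in[k,k+1)$, put

$$Y_t=\hat g_k+\sigma(\tilde w_t-\tilde w_k),\qquad h_t(y,a)=\mathbb E_\xi\,q_k\big(y+\sigma\sqrt{k+1-t}\,\xi,\ a\big).$$

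Bayes' rule gives

$$\Lambda_t:=\mathbb E_P[\Lambda_K\mid\mathcal F_t]=\frac{D_t\,h_t(Y_t,a)}{p_K(a)}.$$

This process is continuous at integer times. Indeed, $q_k(x,a)=h_{k+1}(T_k(x),a)$ for $k<K-1$, and $q_{K-1}(x,a)=\gamma(a-T_{K-1}(x))$.

Between integer times, $h$ solves the backward heat equation, so $dh_t(Y_t,a)=\sigma\langle\nabla_yh_t,d\tilde w_t\rangle$. In Itô's product formula for $D_th_t$, the covariation cancels the drift of $\tilde w$. Thus

$$d\Lambda_t=\Lambda_t\big\langle\sigma\nabla_y\log h_t(Y_t,a)-\beta_t,\ dW_t\,\phi_t(z)\big\rangle .$$

Moreover, $\int\Lambda_0\,d\nu=1$ and $\mathbb E_P\Lambda_K^2\le e\,\gamma(0)^2/p_K(a)^2$. Lemma A.1 therefore applies.

*Bounding the information in one action.* Let $\bar a$ be the mean of $p_K$, and set $X(a)=|a-\bar a|^2/(d\sigma^2)$. Consider the probability density $\chi(a)=c\,(1+X(a))^{-d}$. Stirling's bounds give

$$\frac{\gamma(0)}c=\Big(\frac d2\Big)^{d/2}\frac{\Gamma(d/2)}{\Gamma(d)}\le\sqrt2\,e^{1/6}\Big(\frac e4\Big)^{d/2}\le2 .$$

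Consequently,

$$\log\Lambda_K\le\log D_K+\log2+d\log(e+X(a))+\log\frac{\chi(a)}{p_K(a)} .$$

We bound the three random terms in $L^2(\mathsf S)$.

- Since $\log D_K=-\int\langle\beta,d\tilde w\rangle+\frac12\int|\beta|^2$, its norm is at most $3/2$.
- The function $x\mapsto\log^2(e+x)$ is concave on $[0,\infty)$. So $d\log(e+X)$ has norm at most $d\log(e+\mathbb E_{\mathsf S}X)=n-7$.
- By (6), the positive part of the last term has norm at most $\sqrt2$.

Since $3/2+\log2+\sqrt2<4$, Lemma A.1 yields

$$\mathrm{KL}(\mathsf S_{a,\omega}\|\mathsf R_{a,\omega})\le16n^2/m.\tag{10}$$

*Returning to the actor.* Let $\mathsf P$ be the joint law of $(z,a,\omega)$ when $(z,\omega)\sim\nu\otimes P$ and $a=\hat g_K(z)+\bar e(z)+\sigma\xi$. If $\beta=0$ and $\bar e=0$, then $\mathsf P=\mathsf S$. The second assertion follows from (10) and the fact that $a\sim p_K$.

In general, computing the log-density ratio gives

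$$\mathrm{KL}(\mathsf P\|\mathsf S)=\mathbb E_{\nu\otimes P}\Big[-\log D_K+\frac{|\bar e|^2}{2\sigma^2}\Big]=\frac{\mathcal A}2 .$$

Data processing and the triangle inequality now give

$$H(\mathsf P_{a,\omega},\mathsf R_{a,\omega})\le\tfrac12\sqrt{\mathcal A}+\sqrt{8n^2/m}.$$

For an arbitrary $\beta$, set $\beta_t(z)$ to zero once $\int_0^t|\beta(z)|^2$ reaches $1$, leaving the features and $\bar e$ unchanged. This does not increase $\mathcal A$. By Markov's inequality, it changes the final action with probability at most $\mathcal A$. It therefore moves $\mathsf P$ by at most $\sqrt{\mathcal A}$ in Hellinger distance. Hence

$$\mathbb E_PH^2(\hat\pi,p_K)=H^2(\mathsf P_{a,\omega},\mathsf R_{a,\omega})\le\Big(\tfrac32\sqrt{\mathcal A}+\sqrt{8n^2/m}\Big)^2\le\tfrac92\mathcal A+\frac{16n^2}m .\qquad∎$$

### A.4 Proof of Theorem 4.1

Part (i) is Proposition A.2 with $W=B$, $\beta=0$ and $\bar e=0$.

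For part (ii), suppose that the stated inequality fails on an event of probability greater than $\delta$. Let $P'$ be the Wiener measure $P$ conditioned on this event. Then $\mathrm{KL}(P'\|P)<\log(1/\delta)$. Since $H^2\le1$, the variable $\mathcal E$ is bounded under $P'$.

We use Föllmer's theorem (Föllmer, 1985; Lehec, 2013). If $P'$ has finite entropy relative to Wiener measure, there is a progressive process $u$ such that $W=B-\int u_t\,dt$ is an $(\mathcal F_t)$-Brownian motion under $P'$ and

$$\mathbb E_{P'}\int_0^K\|u_t\|_F^2\,dt=2\,\mathrm{KL}(P'\|P).$$

Put $e_0=0$. Under $P'$, the training recursion has the form (9), with $\hat f_k=f_k$, $\hat\pi=\pi_K$, and

$$\beta_t=\frac{e_k}{\sigma}+u_t\phi_k\quad\text{for }t\in[k,k+1),\qquad\bar e=e_K .$$

Inequality (5) with $\mu=\nu$ gives $\|u_t\phi_k\|_\nu^2\le3\|u_t\|_F^2/m$. Since $\mathcal E=\sum_k\|e_k\|_\nu^2/(2\sigma^2)$, it follows that

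$$\mathcal A\le4\,\mathbb E_{P'}\mathcal E+\frac{12}m\mathrm{KL}(P'\|P).$$

Proposition A.2, applied under $P'$, now gives

$$\mathbb E_{P'}H^2(\pi_K,p_K)\le18\,\mathbb E_{P'}\mathcal E+\frac{16n^2+54\log(1/\delta)}m .$$

But the opposite strict inequality holds $P'$-almost surely before taking expectations. This is a contradiction. ∎

## B Boltzmann Convergence

### B.1 Proof of Corollary 4.2

Let $p_K$ be the law of the ideal chain for the constant critic $Q_0$, and write $\pi^*=\pi^*_{Q_0}$.

We use Theorem 1 of Vempala and Wibisono (2019). Suppose that a target has an $L'$-smooth potential and log-Sobolev constant $\alpha'$. After $K$ unadjusted Langevin steps of size $h\le\alpha'/(4L'^2)$, the KL divergence to the target is at most $e^{-\alpha'hK}$ times its initial value, plus $8hdL'^2/\alpha'$. Taking $\alpha'=\alpha/\lambda$, $L'=L/\lambda$ and $h=\lambda\eta$ gives $\mathrm{KL}(p_K\|\pi^*)\le\varepsilon_K$.

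Part (ii) is trivial when $\varepsilon_K>1$, so assume that $\varepsilon_K\le1$. The log-Sobolev inequality implies the Poincaré and Talagrand inequalities with the same constant (Otto and Villani, 2000). These give $\mathrm{Var}(\pi^*)\le\lambda d/\alpha$ and $W_2^2(p_K,\pi^*)\le2\lambda/\alpha$. Therefore

$$\mathrm{Var}(p_K)\le2\,\mathrm{Var}(\pi^*)+2W_2^2(p_K,\pi^*)\le6\lambda d/\alpha,$$

and so $n\le\bar n$.

Under exact Drift, $\mathbb E\pi_K=p_K$. Hence

$$\mathbb E\,\mathrm{KL}(\pi_K\|\pi^*)=\mathbb E\,\mathrm{KL}(\pi_K\|p_K)+\mathrm{KL}(p_K\|\pi^*),\tag{11}$$

which proves (i).

For (ii), regard the run as inexact training for the fixed critic $Q_0$. Its residuals are $e_{k+1}+\eta(\nabla Q_k-\nabla Q_0)\circ f_k$. The corresponding value of $\mathcal E$ is at most $2\mathcal E+\frac{\eta}{2\lambda}\sum_k\Delta_k$. Apply Theorem 4.1(ii) and use

$$H^2(\pi_K,\pi^*)\le2H^2(\pi_K,p_K)+\mathrm{KL}(p_K\|\pi^*).\qquad∎$$

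### B.2 Proof of Corollary 4.3

At each state $s$, set

$$X_s=\tfrac1{54}\big(mH^2(\pi_K,p_K)-18m\,\mathcal E-16n^2\big)_+.$$

Theorem 4.1(ii) gives $P(X_s>x)\le e^{-x}$, so $\mathbb Ee^{X_s/2}\le2$. By Markov's inequality, $\int e^{X_s/2}d\rho_0\le2/\delta$ with probability at least $1-\delta$. On this event, the variational formula for relative entropy gives

$$\tfrac12\mathbb E_{s\sim\rho}X_s\le\mathrm{KL}(\rho\|\rho_0)+\log(2/\delta)$$

for every $\rho$. Rearranging proves the claim. ∎

## C A Gaussian Lower Bound

*Proof of Theorem 4.4.* By padding $\phi$ with zeros, we may assume that $M\ge4d$. Exact Drift gives

$$g_K=c_K\,G\phi,\qquad c_K^2=\sigma^2\sum_{j=1}^K(1-\eta)^{2j},$$

where $G$ is a standard Gaussian $d\times M$ matrix. Also, $p_K=\mathcal N(0,(c_K^2+\sigma^2)I_d)$. Put $w=c_K^2/(c_K^2+\sigma^2)$, which tends to $(1-\eta)^2$ as $K\to\infty$.

Rescale actions so that $p_K$ is standard Gaussian. The second-moment matrix of $\pi_K$ is then

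$$C=w\,G\Sigma G^\top+(1-w)I_d,\qquad\Sigma=\int\phi\phi^\top d\nu,\qquad\operatorname{tr}\Sigma=1 .$$

A centered Gaussian maximizes entropy at a given second moment, and $\mathbb E\operatorname{tr}C=d$. Hence

$$\mathbb E\,\mathrm{KL}(\pi_K\|p_K)\ge\tfrac12\mathbb E\big[\operatorname{tr}C-d-\log\det C\big]=-\tfrac12\mathbb E\log\det C .$$

The right side is convex in $\Sigma$ and invariant under orthogonal conjugation of $\Sigma$. It is therefore smallest at $\Sigma=I_M/M$, where $C=I_d+wX$ with $X=GG^\top/M-I_d$.

The matrix $X$ is the average of $M$ independent copies of the centered matrix $\xi\xi^\top-I_d$. This matrix has eigenvalue $|\xi|^2-1$ once and eigenvalue $-1$ with multiplicity $d-1$. Thus

$$\mathbb E\operatorname{tr}X=0,\qquad\mathbb E\operatorname{tr}X^2=\frac{d(d+1)}M,\qquad\mathbb E\operatorname{tr}X^3=\frac{d(d^2+3d+4)}{M^2}\le\frac{d(d+1)}M .$$

For $x>-1$, we have $-\log(1+x)\ge-x+x^2/2-x^3/3$. Applying this to the eigenvalues of $wX$ gives

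$$\mathbb E\,\mathrm{KL}(\pi_K\|p_K)\ge\frac{w^2\,d(d+1)}{12M}.$$

Let $K\to\infty$. Identity (11) transfers the bound to $\pi_Q^*$. ∎

## D Training with One Gradient Step

*Proof of Theorem 4.5.* Let $g_k^\circ$, $f_k^\circ$ and $\pi_k^\circ$ be the actors and policies produced by exact Drift with the same weight noise. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most $r$. In this proof, $\|h\|^2=\mathbb E\|h\|_\nu^2$ includes the expectation over training. Set $R^2=2\lambda d\bar\tau$.

*The exact actor is close to a polynomial.* Since $T(0)=0$ and the noise is centered,

$$\|f_k^\circ\|^2\le\ell^2\|f_{k-1}^\circ\|^2+\sigma^2d,\qquad\|f_0^\circ\|^2=\sigma^2d.$$

So $\|f_k^\circ\|\le R$ for $k\le K$. The same recursion gives $\mathrm{Var}(p_K)\le R^2$, which is the stated bound on $n$.

Let $z^i$ denote $z$ with coordinate $i$ flipped. Expanding in monomials, the total influence of $h$ is

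$$\mathcal I(h):=\tfrac14\sum_{i=1}^m\|h(z)-h(z^i)\|^2=\sum_{S\subseteq[m]}|S|\;\mathbb E|\hat h(S)|^2 .$$

We have $\mathcal I(f_k^\circ)=\mathcal I(g_k^\circ)+\sigma^2d$ and $\mathcal I(g_{k+1}^\circ)\le\ell^2\mathcal I(f_k^\circ)$. Thus $\mathcal I(f_k^\circ)\le R^2$ for $k\le K$. Since the added noise is linear in $z$,

$$\|g_k^\circ-\Pi g_k^\circ\|=\|f_k^\circ-\Pi f_k^\circ\|\le R/\sqrt r.\tag{12}$$

*The trained actor follows this polynomial.* The monomials are orthonormal and $|\psi(z)|^2=N$. Update (3) can therefore be written as

$$g_{k+1}=\Pi(T\circ f_k)+\eta\zeta_k,$$

where $\zeta_k$ has mean zero given everything drawn before $z_k$, and $\|\zeta_k\|^2\le NL^2\|f_k\|^2$. Set

$$x_k=\|g_k-\Pi g_k^\circ\|=\|f_k-\Pi f_k^\circ\|,\qquad\bar x=\max_{k\le K}x_k<\infty.$$

Since $\Pi(\Pi f_k^\circ-f_k^\circ)=0$,

$$\Pi\big[T(f_k)-T(f_k^\circ)\big]=\Pi\big[T(f_k)-T(\Pi f_k^\circ)\big]+\eta\,\Pi\big[\nabla Q(\Pi f_k^\circ)-\nabla Q(f_k^\circ)\big].$$

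Together with (12) and $\|f_k\|\le\bar x+R$, this gives

$$x_{k+1}^2\le\Big(\ell x_k+\frac{\eta LR}{\sqrt r}\Big)^2+\eta^2NL^2(\bar x+R)^2 .$$

Start from $x_0=0$ and induct, using $\sqrt{(y_1+y_2)^2+y_3^2}\le y_1+\sqrt{y_2^2+y_3^2}$ for nonnegative $y_i$. We obtain

$$x_k\le\frac{\eta LR}{\sqrt r}\sum_{j<k}\ell^j+\eta\sqrt NL(\bar x+R)\Big(\sum_{j<k}\ell^{2j}\Big)^{1/2}\le\frac{L\bar\tau R}{\sqrt r}+\frac{\bar x+R}{2\sqrt r}.$$

Therefore $\bar x\le(2L\bar\tau+1)R/\sqrt r$. Coupling the two policies through the same $(z,\xi)$ and using (12),

$$\mathbb EW_2^2(\pi_K,\pi_K^\circ)\le\|g_K-g_K^\circ\|^2\le\frac{8\lambda d\bar\tau(1+L\bar\tau)^2}r .\tag{13}$$

*The exact policy is close to the ideal chain.* The ideal action $A_K$ is a function of the standard Gaussian vector $(\xi_0,\dots,\xi_K)$, where $A_0=\sigma\xi_0$. Its squared Lipschitz constant is at most $\sigma^2\sum_{j\le K}\ell^{2j}\le2\lambda\bar\tau$.

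The standard Gaussian measure satisfies $W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996). Apply this inequality to the Gaussian measure reweighted by $(d\mu/dp_K)(A_K)$, and push the coupling forward by $A_K$. This gives $W_2^2(\mu,p_K)\le4\lambda\bar\tau\,\mathrm{KL}(\mu\|p_K)$ for every $\mu$. By Theorem 4.1(i),

$$\mathbb EW_2^2(\pi_K^\circ,p_K)\le64\lambda\bar\tau n^2/m.$$

Combining this with (13) proves (4).

*Strongly concave critics.* Take $r=\lceil\kappa^2/\epsilon^2\rceil$ and $\eta=\alpha/(4NrL^2)$. Then $\ell=1-\alpha\eta$ and $\bar\tau=1/\alpha$ are admissible for every $K$, and

$$n\le7+d\log\big(e+4r\kappa^2(m+1)^r\big).$$

Choose $m=\lceil C'd\log^2(2d)\rceil$, with $C'=C'(\kappa,\epsilon)$ large enough that $n^2\le\epsilon^2dm$ for all $d$. Then $N=O_{\kappa,\epsilon}(d^{2r})$, and the right side of (4) is at most $192\,\epsilon^2\lambda d/\alpha$.

For an $L$-smooth, $\alpha$-strongly concave critic and $\eta\le2/(\alpha+L)$, Theorem 1 of Dalalyan and Karagulyan (2019) states, in our scaling, that

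$$W_2(p_K,\pi_Q^*)\le(1-\alpha\eta)^KW_2(p_0,\pi_Q^*)+1.65\,\kappa\sqrt{\lambda\eta d}.$$

Integration by parts gives $\int|a|^2d\pi_Q^*\le\lambda d/\alpha$, so $W_2(p_0,\pi_Q^*)\le2\sqrt{\lambda d/\alpha}$. Also, $\kappa^2\eta\le\epsilon^2/(4\alpha)$. Hence $W_2(p_K,\pi_Q^*)\le3\epsilon\sqrt{\lambda d/\alpha}$ for all

$$K\ge K_0:=\lceil4Nr\kappa^2\log(1/\epsilon)\rceil.$$

The triangle inequality completes the proof. ∎
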